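# Sherali-Adams and the binary Pigeonhole Principle with any number of pigeons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of Sherali-Adams (SA) refutations of the binary Pigeonhole Principle with $m$ pigeons and $n$ holes. For every $m>n$ we prove a lower bound of $2^{(1/2-o(1))\,n\log\log n/\log n}$, where $2^{\Omega(n/\log^2 n)}$ was known. For $m=n+1$ we raise the known bound from about $1.011^n$ to $1.5^n/n^{5/2}$. Neither result places any limit on rank or coefficients. We then show that, for large $m$, the exponent $n\log\log n/\log n$ is the best that the usual random-restriction argument can give. Finally, we prove tight bounds of $2^{\Theta(n)}$, for every $m$, in two fragments of SA: refutations with small coefficients, and Resolution.

**Keywords:** Propositional Proof Complexity, Lift-and-Project Methods, Binary encoding, Weak Pigeonhole Principle

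## 1 Introduction

An unsatisfiable CNF formula gives rise to a linear program with no integral solution. The method of Sherali and Adams [16] certifies this by multiplying the inequalities by conjunctions of literals, and treating each conjunction as a new variable, until no real solution remains either. The resulting refutation system, SA, polynomially simulates Resolution [10]. Unlike Resolution, it has polynomial-size refutations of the Pigeonhole Principle (PHP) in the usual unary encoding [15].

In the *binary* encoding, each pigeon names its hole by a string of $\log n$ bits. Dantchev, Ghani and Martin [9] showed that this makes the principle hard for SA. Their main theorem is that a refutation with $n+1$ pigeons and $n$ holes contains at least $(6/5)^{n/16}-1$ terms. For the *weak* principle, where the number $m>n$ of pigeons is arbitrary, they obtained $e^{n/(32\log^2 n)}$. The upper bound is $2^{O(n)}$ in both cases.

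In this paper we improve both lower bounds. For $n+1$ pigeons, the base of the exponential goes from $(6/5)^{1/16}\approx 1.011$ to $3/2$. For arbitrary $m$, our main result gains a factor of order $\log n\cdot\log\log n$ in the exponent. It therefore also exceeds the bound $2^{\Omega(n/\log n)}$ that was known for the weaker system Resolution [7].

The argument of [9] for the weak principle fixes one random bit of each pigeon. It then shows that the terms of a short refutation mention few pigeons in total. We change both steps. First, we fix a whole block of about $\log\log n$ bits, choosing the blocks so that each of the resulting classes of pigeons has many holes to itself. Second, we allow a term to mention many pigeons, provided that it does not mention too many from any one class.

We do not reach $2^{\Omega(n)}$ for unrestricted SA with arbitrary $m$, and we prove that the restriction argument cannot reach it. We do reach it by other means when the coefficients are small, and for Resolution. Table 1 collects the results.

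| system and measure | pigeons | earlier lower bound | new lower bound | proved in |
|---|---|---|---|---|
| SA size | $n+1$ | $(6/5)^{n/16}-1$ [9] | $(3/2)^n/n^{5/2}$ | Theorem 3 |
| SA size | any $m>n$ | $2^{\Omega(n/\log^2 n)}$ [9] | $2^{(1/2-o(1))n\log\log n/\log n}$ | Theorem 6 |
| SA weight | any $m>n$ | – | $2^n/\sqrt{8n}$ | Theorem 9 |
| Resolution size | any $m>n$ | $2^{\Omega(n/\log n)}$ [7] | $(3/2)^{n/4}$ | Theorem 10 |

*Table 1. Lower bounds for the binary Pigeonhole Principle. Every row has an upper bound of $2^{O(n)}$.*

### 1.1 Related Work

The closest work is [9], which was merged with the Resolution results of [8] in the journal paper [7]. We know of no later improvement to the bounds in Table 1. Our Lemma 1 extends the random-matching valuation of [9, Lemma 2] to several disjoint sets of holes. Combining such a valuation with a random restriction also appears in [2]. The blocks of Lemma 4 are modelled on the tribes function of Ben-Or and Linial [3].

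Theorem 9 uses linear programming duality in the manner of the pseudo-measures of de Rezende, Potechin and Risse [14]. Theorem 10 adapts the dimension-counting step of Razborov's pseudo-width method [12], which is developed further in [13].

Braun [4] recently proved an exponential lower bound for the binary principle with $n+1$ pigeons in Resolution over parities, and Pang [11] extended the method. Those proofs, like that of Theorem 10, choose one polynomial in the common kernel of many linear maps. They do not concern SA.

## 2 Preliminaries

Logarithms are to base 2. Throughout, $n=2^\ell\ge4$ and $m>n$. The pigeons are $[m]=\{1,\dots,m\}$ and the holes are the strings in $\{0,1\}^\ell$. The variable $P_{i,j}$ is bit $j$ of the hole of pigeon $i$. We write $P^1=P$ and $P^0=\neg P$. The binary $\mathrm{PHP}^m_n$ consists of the clauses
$$\bigvee_{j=1}^{\ell}P_{i,j}^{1-a_j}\ \vee\ \bigvee_{j=1}^{\ell}P_{i',j}^{1-a_j}\qquad(i\ne i'\in[m],\ a\in\{0,1\}^\ell).$$

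A *term* is a conjunction of literals, regarded as a set. A term or clause *mentions* pigeon $i$ if it contains a literal on some $P_{i,j}$. A map from a set of pigeons to the holes assigns all the variables of those pigeons.

SA has a real variable $Z_T$ for each term $T$, with $Z_\emptyset=1$. The constraints *lifted by* a term $D$ are the following, where $C$ is a clause of the formula, $x$ is a variable and $l$ is a literal:
$$\sum_{l\in C}Z_{l\wedge D}-Z_D\ge0,\tag{1}$$
$$Z_{x\wedge D}+Z_{\neg x\wedge D}-Z_D=0,\tag{2}$$
$$Z_D\ge0,\qquad Z_D-Z_{l\wedge D}\ge0.\tag{3}$$

A *refutation* is a set of such constraints with no real solution. The terms $D$ by which its constraints are lifted are its *lifting terms*, and its *size* is the number of distinct lifting terms. This is at most the number of constraints, and at most the number of terms that appear. Our lower bounds therefore hold for both of the counts used in [9].

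We will use the following observation repeatedly: a constraint lifted by $D$ mentions at most two pigeons that $D$ does not mention.

Write each equality as two inequalities, so that every constraint has the form $L\ge0$. By Farkas' Lemma, a refutation admits coefficients $\lambda_L\ge0$ such that $\sum_L\lambda_LL=-1$ identically. Its *weight* is the least possible value of $\sum_L\lambda_L$.

Let us recall the upper bound from [7]. Query the first bit of $n+1$ pigeons, then the second bit of $n/2+1$ of them that agree, and so on. After $\ell$ rounds, two pigeons agree on every bit. This decision tree has depth $2n-2+\ell$, so it gives a Resolution refutation of size $2^{O(n)}$.

The tree also gives an SA refutation. At a leaf with term $D$, some clause $C$ has $\neg l\in D$ for every $l\in C$. Then (2) gives $Z_{l\wedge D}=0$ for these $l$, and (1) gives $-Z_D\ge0$. Adding the equalities (2) of the inner nodes yields $-1\ge0$. Both the size and the weight are $2^{O(n)}$.

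## 3 The lower bounds for the binary Pigeonhole Principle

We begin with a rank lower bound in which separate classes of pigeons are given separate holes.

An *allocation* is a partition of the pigeons into classes $G_c$, together with pairwise disjoint sets of holes $H_c$. Empty sets are allowed. A class is *overfull* if $|G_c|>|H_c|$. The allocation *kills* a term if, for some $c$, the term contains a literal of a pigeon in $G_c$ that is false at every hole of $H_c$.

**Lemma 1.** *Fix an allocation. Every SA refutation of the binary $\mathrm{PHP}^m_n$ has a lifting term that is not killed and that mentions at least $|H_c|-1$ pigeons of some overfull class $G_c$.*

*Proof.* Suppose that some refutation has no such lifting term. We construct a solution to its constraints.

Call a set $I$ of pigeons *feasible* if $|I\cap G_c|\le|H_c|$ for all $c$. For feasible $I$, let $\mu_I$ be the uniform distribution on the injections from $I$ to the holes that send each $I\cap G_c$ into $H_c$. If $J\subseteq I$, then restricting a sample of $\mu_I$ to $J$ gives a sample of $\mu_J$.

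Let $T$ be a term and let $I$ be the set of pigeons it mentions. If $I$ is feasible, let $v(T)$ be the probability under $\mu_I$ that $T$ is true. Otherwise let $v(T)=0$. Then $v(\emptyset)=1$, and $v$ vanishes on all killed terms.

Consider a constraint of the refutation, lifted by $D$. If $D$ is killed, then so is every term in the constraint, and $v$ satisfies it.

If $D$ is not killed, then it mentions at most $|H_c|-2$ pigeons of each overfull class. Hence the set $I$ of all pigeons mentioned in the constraint is feasible, and the value of each of its terms can be computed in the single distribution $\mu_I$. Every injection satisfies all the clauses on its domain. The truth values that it gives to the terms therefore satisfy the constraint. Taking expectations shows that $v$ does too. ∎

To prove a size lower bound, it now suffices to choose an allocation at random so that any fixed term is unlikely to be as in Lemma 1. For $n+1$ pigeons we need the following estimate.

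**Fact 2.** *Suppose that $a\le n$ pigeons are each given one literal. A uniformly random injection of these pigeons into the holes satisfies all $a$ literals with probability at most $\sqrt{2n}\,2^{-a}$.*

*Proof.* Bregman's theorem [5] states that a square $0/1$ matrix with positive row sums $r_i$ has permanent at most $\prod_i(r_i!)^{1/r_i}$. Add $n-a$ unconstrained pigeons, and apply the theorem to the matrix of permitted pigeon–hole pairs. It has $a$ rows of sum $n/2$ and $n-a$ rows of sum $n$. The probability is thus at most
$$\frac{((n/2)!)^{2a/n}\,(n!)^{(n-a)/n}}{n!}=\binom{n}{n/2}^{-a/n}.$$
The claim follows from $\binom n{n/2}\ge2^n/\sqrt{2n}$. ∎

**Theorem 3.** *Every SA refutation of the binary $\mathrm{PHP}^{n+1}_n$ has size at least $(3/2)^n/n^{5/2}$.*

*Proof.* Declare each pigeon *free*, independently, with probability $1/3$. Let $g$ be the number of free pigeons. With probability at least $1/2$ we have $g\ge1$.

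When $g\ge1$, place the other $n+1-g$ pigeons by a uniformly random injection. Each of them forms a class of its own, with its one hole. The free pigeons form one further class, with the remaining $g-1$ holes. This is the only overfull class.

Call a term *bad* if $g\ge1$, the term is not killed, and it mentions all but at most two of the free pigeons. By Lemma 1, a refutation has a bad lifting term whenever $g\ge1$.

Fix a term $D$ that mentions $a$ pigeons. Condition on the set of free pigeons, and let $a'$ be the number of placed pigeons that $D$ mentions. By Fact 2, $D$ avoids being killed with probability at most $\sqrt{2n}\,2^{-a'}$.

Now sum over the possible sets of free pigeons. Each mentioned pigeon contributes a factor $\frac13+\frac23\cdot\frac12=\frac23$. Among the unmentioned pigeons, some number $j\le2$ are free. Hence
$$\begin{aligned}
\Pr[D\text{ is bad}]&\le\sqrt{2n}\left(\tfrac23\right)^a\sum_{j=0}^2\binom{n+1-a}{j}\left(\tfrac13\right)^j\left(\tfrac23\right)^{n+1-a-j}\\
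&\le\sqrt{2n}\left(\tfrac23\right)^{n+1}\left(1+\frac{n+1}2+\frac{n(n+1)}8\right)\\
&\le\sqrt{2n}\left(\tfrac23\right)^{n+1}\frac{n^2}2,
\end{aligned}$$
where the last step uses $n\ge4$. By the union bound, the size is at least $(3/2)^{n+1}/(\sqrt2\,n^{5/2})$, which exceeds the stated bound. ∎

We turn to the weak principle. At most $n$ pigeons can be placed outright, and these may be a negligible fraction of the $m$ pigeons. We look instead for a small number of large, disjoint sets of holes such that every literal is false throughout one of them.

For an integer $1\le k\le\ell$, put
$$r=\left\lceil\frac\ell k\right\rceil,\qquad s=\left\lfloor\frac n{2r}\Bigl(1-(1-2^{-k})^{2r}\Bigr)\right\rfloor.\tag{4}$$

**Lemma 4.** *There are $2r$ pairwise disjoint sets of $s$ holes each such that, for every bit position $j\in[\ell]$ and every $b\in\{0,1\}$, one of the sets consists only of holes whose $j$th bit is $b$.*

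*Proof.* Partition the bit positions into nonempty blocks $B_1,\dots,B_r$, each of size at most $k$. For $t\in[r]$ and $b\in\{0,1\}$, let $Q_{t,b}$ be the set of holes whose bits in $B_t$ all equal $b$. It suffices to find pairwise disjoint subsets $H_{t,b}\subseteq Q_{t,b}$ of size $s$.

Take any $u$ of the $2r$ sets $Q_{t,b}$, and suppose that $u_t\in\{0,1,2\}$ of them come from block $t$. The bits in different blocks of a uniformly random hole are independent. The hole therefore lies in none of the chosen sets with probability
$$\prod_{t=1}^r\bigl(1-u_t2^{-|B_t|}\bigr)\le\prod_{t=1}^r(1-2^{-k})^{u_t}=(1-2^{-k})^u.$$

The function $f(u)=1-(1-2^{-k})^u$ is concave and $f(0)=0$. So the union of the chosen sets has size at least
$$nf(u)\ge n\,\frac u{2r}\,f(2r)\ge us.$$
Hall's theorem, applied to $s$ copies of each $Q_{t,b}$, now gives the required subsets. ∎

Let $H_1,\dots,H_{2r}$ be the sets of Lemma 4. The random allocation $\mathcal A$ puts each pigeon, independently and uniformly, into one of the corresponding classes $G_1,\dots,G_{2r}$.

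The key point is that a pigeon mentioned by a term is at least as likely to kill the term as to join any particular class. This gives a bound that depends neither on $m$ nor on the length of the term.

**Lemma 5.** *For every term $T$, every $c\in[2r]$ and every integer $u$, the probability that $\mathcal A$ does not kill $T$ and that $T$ mentions at least $u$ pigeons of $G_c$ is at most $2^{-u}$.*

*Proof.* For each pigeon $i$ mentioned by $T$, let $K_i$ be the event that some literal of $i$ in $T$ is false throughout the set of holes allocated to $i$. By Lemma 4, $\Pr[K_i]\ge1/(2r)$. Define
$$X_i=\begin{cases}0&\text{if $K_i$ occurs},\\2&\text{if $K_i$ does not occur and $i\in G_c$},\\1&\text{otherwise.}\end{cases}$$
Then $\mathbb E[X_i]\le1+\Pr[i\in G_c]-\Pr[K_i]\le1$.

The $X_i$ are independent, so $\mathbb E[\prod_iX_i]\le1$. On the event in the statement, $\prod_iX_i\ge2^u$. Markov's inequality completes the proof. ∎

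We can now prove our main result.

**Theorem 6.** *Let $m>n$ and $1\le k\le\ell$, and let $r,s$ be as in (4). Every SA refutation of the binary $\mathrm{PHP}^m_n$ has size at least $2^{s-2}/r$. In particular, it has size at least*
$$2^{\left(\frac12-o(1)\right)\frac{n\log\log n}{\log n}},$$
*where the $o(1)$ term depends only on $n$.*

*Proof.* Take a refutation of size $S$. By Lemma 1, for every outcome of $\mathcal A$, some lifting term is not killed and mentions at least $s-1$ pigeons of some class. Lemma 5 and a union bound over the lifting terms and the classes give
$$1\le S\cdot2r\cdot2^{-(s-1)}.$$
This is the first claim.

For the second, let $\ell$ be large and choose $k=\lfloor\log(\ell/\log^2\ell)\rfloor$. Then
$$2r\,2^{-k}\ge\frac{2\ell}k\cdot\frac{\log^2\ell}{\ell}\ge2\log\ell,$$
so $(1-2^{-k})^{2r}\le e^{-2\log\ell}=o(1)$. Also $r=(1+o(1))\,\ell/\log\ell$. Hence $s=(\frac12-o(1))\,n\log\ell/\ell$, and the divisor $4r$ is absorbed into the error term. ∎

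## 4 The limit of random restrictions

It is natural to ask whether a better choice of restriction would give a linear exponent. We show that it would not.

A *restriction* $\rho$ is a partial assignment to the variables. Say that $\rho$ *overloads* a term $T$ if both of the following hold:

1. $\rho$ falsifies no literal of $T$.
2. The pigeons mentioned by $T$ have no injection into the holes that is consistent with $\rho$.

A valuation built from random matchings is unavailable on such a term. The restriction argument must therefore avoid overloaded terms, and it does so by a union bound.

This description covers allocations with nonempty sets of holes. Given one, let $\rho$ fix those bits of each pigeon that are constant on its set $H_c$. A term overloaded by $\rho$ is then not killed, and it mentions more than $|H_c|$ pigeons of some $G_c$.

**Proposition 7.** *Let $m\ge n^2$ and let $n$ be large. For every probability distribution on restrictions, some term is overloaded with probability at least $2^{-O(n\log\log n/\log n)}$.*

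*Proof.* Put $k=\lceil2\log\ell\rceil$ and $u=n/2^k+1$. Generate a random term $T$ as follows. Choose either $n+1$ or $u$, each with probability $1/2$. Pick that many distinct pigeons at random, one at a time, and give each a uniformly random one of its $2\ell$ literals.

By averaging, it suffices to show that every fixed $\rho$ overloads $T$ with the stated probability. Call a pigeon *heavy* if $\rho$ fixes at least $k$ of its bits.

Suppose first that at most $m/\ell$ pigeons are heavy, and condition on the choice $n+1$. Whatever was picked earlier, the next pigeon is heavy with probability at most $2/\ell$. If it is not heavy, its literal is falsified with probability at most $k/(2\ell)$. As $n+1$ pigeons have no injection into the holes, $T$ is overloaded with probability at least
$$\left(\Bigl(1-\frac2\ell\Bigr)\Bigl(1-\frac k{2\ell}\Bigr)\right)^{n+1}=2^{-O(n\log\ell/\ell)}.$$

Suppose instead that more than $m/\ell$ pigeons are heavy, and condition on the choice $u$. There are at most $(2\ell)^k$ ways to fix $k$ bits. So some set $G$ of at least $m/(\ell(2\ell)^k)$ pigeons is confined by $\rho$ to one set of $n/2^k=u-1$ holes.

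For large $n$ we have $|G|\ge2u$. Each successive pigeon therefore lies in $G$ with probability at least $|G|/(2m)$. Its literal avoids being falsified with probability at least $1/2$. Thus $T$ is overloaded with probability at least
$$\bigl(4\ell(2\ell)^k\bigr)^{-u}=2^{-O(n\log^2\ell/\ell^2)},$$
which is larger than required. ∎

Proposition 7 shows that Theorem 6 is optimal for this method, up to the constant in the exponent. It is not an upper bound on the size of refutations. Indeed, the same obstacle applies to Resolution, for which the next section proves a stronger bound.

## 5 Small coefficients and Resolution

We first limit the coefficients. It is then enough to give a valuation that violates each constraint by very little.

For a term $T$ that mentions at most $n$ pigeons, let $v_0(T)$ be the probability that a uniformly random injection of those pigeons into the holes satisfies $T$. For all other terms let $v_0(T)=0$.

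**Lemma 8.** *Let $\varepsilon=\sqrt{8n}\,2^{-n}$. For every constraint $L\ge0$, the value of $L$ under $v_0$ is at least $-\varepsilon$.*

*Proof.* Let the constraint be lifted by $D$. If $D$ mentions at most $n-2$ pigeons, then the constraint holds exactly, as in the proof of Lemma 1.

Otherwise $v_0(D)\le\sqrt{2n}\,2^{-(n-1)}=\varepsilon$, by Fact 2 or by the definition of $v_0$. We check the three kinds of constraint.

- The left side of (1) is at least $-v_0(D)$.
- The left side of (2) is $0$ if $x\wedge D$ mentions at most $n$ pigeons, and is $-v_0(D)$ otherwise. So both inequalities arising from (2) have value at least $-\varepsilon$.
- The constraints (3) hold exactly. ∎

**Theorem 9.** *For every $m>n$, every SA refutation of the binary $\mathrm{PHP}^m_n$ has weight at least $2^n/\sqrt{8n}$.*

*Proof.* Evaluate the identity $\sum_L\lambda_LL=-1$ under $v_0$. Lemma 8 gives $-1\ge-\varepsilon\sum_L\lambda_L$. ∎

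In particular, a refutation whose coefficients are all $2^{o(n)}$ needs $2^{n-o(n)}$ constraints.

We next consider Resolution, with weakening allowed. Its simulation in SA may use very large coefficients, so Theorem 9 does not apply. The proof below follows the linear-algebraic idea of Razborov [12]. The binary encoding makes that idea particularly effective, because every literal rules out half of the holes.

**Theorem 10.** *For every $m>n$, every Resolution refutation of the binary $\mathrm{PHP}^m_n$ contains more than $(3/2)^{n/4}$ clauses.*

*Proof.* Put $w=n/4$ and $d=n-w+1$, and suppose that a refutation has $S\le(3/2)^w$ clauses. Identify the holes with $n$ distinct real numbers.

Let $V$ be the space of real polynomials in $X_1,\dots,X_m$ of degree less than $d$ in each variable. It has dimension $d^m$. For $F\in V$ and a map $\varphi$ from a set of pigeons to the holes, let $F|_\varphi$ be the result of substituting $\varphi(i)$ for $X_i$, for each $i$ in the domain of $\varphi$.

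We seek $F\in V$ with the following property.

> $(*)$ If a clause of the refutation mentions exactly $w$ pigeons, and $\varphi$ is a map on those pigeons that falsifies the clause, then $F|_\varphi$ is the zero polynomial.

Each such clause is falsified by at most $(n/2)^w$ maps. Each map imposes $d^{m-w}$ homogeneous linear conditions on $F$. Since $2d/n>3/2$, the total number of conditions is at most
$$S\,(n/2)^w\,d^{m-w}<d^m.$$
So we may fix a nonzero $F\in V$ satisfying $(*)$.

Call a clause *live* if it mentions fewer than $w$ pigeons and is falsified by an injection $\varphi$ on those pigeons with $F|_\varphi\ne0$. The empty clause is live. No initial clause is live, since falsifying one requires a collision. We reach a contradiction by showing that every live derived clause $C$ has a live premise.

Let $\varphi$ witness that $C$ is live. Suppose that $C$ is obtained by resolving on a variable of a pigeon $i$ outside the domain of $\varphi$. The nonzero polynomial $F|_\varphi$ has degree at most $n-w$ in $X_i$. Hence at most $n-w$ values of $X_i$ turn it into the zero polynomial. At most $w-1$ holes are occupied by $\varphi$. Some hole is of neither kind, and we extend $\varphi$ to $\varphi'$ by sending $i$ to it. In all other cases, including weakening, put $\varphi'=\varphi$.

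Now $\varphi'$ is an injection on at most $w$ pigeons, and $F|_{\varphi'}\ne0$. It falsifies $C$ and assigns the resolved variable, if there is one. So it falsifies some premise $C'$.

Let $\psi$ be the restriction of $\varphi'$ to the pigeons mentioned by $C'$. Then $F|_\psi\ne0$, because $F|_{\varphi'}$ is obtained from $F|_\psi$ by further substitutions. By $(*)$, $C'$ does not mention exactly $w$ pigeons. It therefore mentions fewer, and $\psi$ witnesses that it is live. ∎

Together with the upper bound in Section 2, Theorems 9 and 10 show that the minimum SA weight and the minimum Resolution size are both $2^{\Theta(n)}$, uniformly in $m$.

## 6 Conclusion

For the unary encoding, sufficiently many extra pigeons reduce the size of Resolution refutations to $2^{O(\sqrt{n\log n})}$ [6]. For the binary encoding, they change the exponent by at most a constant factor in Resolution and in SA with small coefficients. In unrestricted SA they can reduce it by at most a factor of $O(\log n/\log\log n)$.

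Whether this last factor can be removed remains open. SA is polynomially equivalent to circular Resolution [1], so a refutation of size $2^{o(n)}$ would have to make essential use of both cycles and exponentially large coefficients. A lower bound of $2^{\Omega(n)}$ would have to get past Proposition 7. One possible route is to turn the polynomial of Theorem 10 into a nonnegative valuation. The exact base of the exponential for $n+1$ pigeons is also open.
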